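\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\vol}{\operatorname{vol}}

\title{Dense and Generic Counterexamples to $R$-Superlinear Convergence\\
of Cyclic Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic steepest descent takes $m$ gradient steps with each exact stepsize.
On a strictly convex quadratic whose Hessian has $q<2m$ distinct eigenvalues,
it is known to converge $R$-superlinearly from almost every initial point.
Li and Wang recently exhibited exceptional points. We prove that for every
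such Hessian with $q\ge3$, the exceptions are typical in the sense of Baire
category. For a residual set of initial points, no spectral component ever
vanishes and the root-convergence factor equals $(\kappa-1)/(\kappa+1)$, where
$\kappa$ is the condition number. This is the worst factor the method can
have. Moreover, every open ball contains the initial point of a full-support
trajectory that repeats itself exactly, up to a scalar factor. Thus
$R$-superlinear convergence can always be destroyed by an arbitrarily small
change of the initial point. In $n$ variables, the exceptional set has
Hausdorff dimension at least $n-1$ in every ball, and we bound this dimension
by an explicit number smaller than $n$.
\end{abstract}

\section{Introduction}

In cyclic steepest descent (CSD), one exact line search supplies the stepsize
for $m$ successive updates. The method belongs to the gradient methods with
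retards of Friedlander, Mart\'inez, Molina, and Raydan~\cite{fmmr}. A
simplified model of Dai and Fletcher~\cite{df} predicts $R$-superlinear
convergence on quadratics in $n$ variables when $m\ge(n+1)/2$.
Gu~\cite[Theorem~2.1]{gu} proved this prediction, with a doubly exponential
rate, outside a null set of initial points. His hypothesis is $2m>q$, where
$q\le n$ counts the distinct eigenvalues of the Hessian. Li and Wang~\cite{lw}
showed that the null set cannot be omitted. They gave balanced zigzag orbits on
two eigendirections, and one periodic orbit of full support for
$A=\operatorname{diag}(1,2,3)$ and $m=2$. We ask how widespread such
counterexamples are.

Theorem~\ref{thm:main} answers this for every Hessian with $q\ge3$ and every
cycle length with $2m>q$. Initial points of full-support periodic orbits are
dense in $\R^n$. So are initial points whose successive error ratios tend to
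$(\kappa-1)/(\kappa+1)$. For a residual set of initial points, that is, a set
containing a countable intersection of dense open sets, the orbit has full
support and this number is its root factor. The superlinear initial points
therefore form a meagre set, although they have full measure.

Theorem~\ref{thm:dimension} measures the exceptional set. Its Hausdorff
dimension is at least $n-1$ in every ball and is strictly less than $n$, which
refines the statement that it is null.

The restriction $q\ge3$ is necessary. For $q=2$ and $m\ge2$, Li and
Wang~\cite{lw2} proved that superlinear convergence fails exactly on the cone
where the two spectral components of the gradient have equal positive norm.
This cone is nowhere dense. For larger $q$, the periodic counterexamples of
full support known to us are individual orbits: that of~\cite{lw}, and an
earlier five-dimensional cycle of Dai, Hager, Schittkowski, and
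Zhang~\cite{dhsz}. The related Barzilai--Borwein method behaves differently.
In three dimensions, with distinct and unequally spaced eigenvalues, it is
superlinear on a nonempty open set of initial points~\cite{gubb}. In each
dimension $n\ge4$ it fails to be superlinear on an open set of problems and
initial points~\cite{ljh}.

Several of our tools have earlier sources. The dynamics of spectral weights
goes back to Akaike~\cite{akaike}, and the piecewise linear model with which we
compare it is that of~\cite{df}. From Gu~\cite{gu} we take the inverse branches
of the weight map, their constant Jacobian, and the idea of discarding thin
bands on which cancellation occurs. The depth coordinates also appear
in~\cite{gubb}. The upper bound on the root factor is obtained by the argument
of Yang and Yuan~\cite{yy} for the Barzilai--Borwein method. The main new step
is Proposition~\ref{prop:cover}: suitable inverse branches carry any compact
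set of positive weights into any prescribed open set. Its proof uses the
superlinear orbits themselves, along which the weight map becomes nearly
linear in logarithmic coordinates.

Section~\ref{sec:csd} introduces the weight map and its basic properties.
Section~\ref{sec:main} contains the two theorems and their proofs, and
Section~\ref{sec:conclusions} concludes.

\section{Cyclic Steepest Descent}\label{sec:csd}

Consider a quadratic on $\R^n$ with Hessian $A=A^\trans\succ0$ and minimizer
$x_*$. Put $e_k=x_k-x_*$ and $g_k=Ae_k$. CSD with cycle length $m$ is the
iteration
\[
 x_{m\ell+i+1}=x_{m\ell+i}
 -\frac{g_{m\ell}^\trans g_{m\ell}}{g_{m\ell}^\trans Ag_{m\ell}}\,g_{m\ell+i},
 \qquad \ell\ge0,\quad 0\le i<m .
\]
If it reaches $x_*$, it stays there. The \emph{root factor} of an orbit is
$\limsup_k\norm{e_k}^{1/k}$, and convergence is \emph{$R$-superlinear} when
this factor is zero. The stepsizes are bounded, so the root factor also equals
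$\limsup_\ell\norm{g_{m\ell}}^{1/(m\ell)}$.

Let $\lambda_1<\dots<\lambda_q$ be the distinct eigenvalues of $A$, with
spectral projections $P_i$. An orbit has \emph{full support} if $P_ig_k\ne0$
for all $i$ and $k$. Such an orbit is nonresonant: no stepsize is the
reciprocal of an eigenvalue. Throughout, we assume $3\le q<2m$ and write
\[
 d=q-1,\qquad K=2m-1,\qquad
 \rho=\frac{\lambda_q-\lambda_1}{\lambda_q+\lambda_1}
     =\frac{\kappa-1}{\kappa+1},\qquad
 \theta=1-\frac1d+\frac1K .
\]
Thus $K$ is odd, $K>d\ge2$, and $1/K<\theta<1$. The letters $c,C$ denote
positive constants that may change from line to line. They depend only on $A$
and $m$ unless stated otherwise.

Let $\Delta\subset\R^q$ be the probability simplex, $X$ its relative interior,
and $\Delta'$ the simplex without its vertices. A gradient $g\ne0$ has weights
$w_i=\norm{P_ig}^2/\norm{g}^2$ and exact stepsize $1/\mu$, where
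$\mu=\mu(w)=\sum_i\lambda_iw_i$. For $w\in\Delta'$, one cycle replaces $w$ by
$Tw$ and multiplies $\norm{g}$ by $e^{\varphi(w)}$, where
\[
 (Tw)_i=\frac{w_i(\lambda_i-\mu)^{2m}}{\sum_jw_j(\lambda_j-\mu)^{2m}},
 \qquad
 \varphi(w)=\frac12\log\sum_iw_i\Bigl(1-\frac{\lambda_i}{\mu}\Bigr)^{2m}.
\]
The map $T:\Delta'\to\Delta'$ is continuous and preserves the smallest and
largest index of the support. The function
$\varphi:\Delta\to[-\infty,\infty)$ is continuous and equals $-\infty$
exactly at the vertices. In particular, convergence is $R$-superlinear
whenever $T^\ell w$ approaches the set of vertices.

The set $\Omega=\{x_0:P_ig_0\ne0\text{ for all }i\}$ is open and dense in
$\R^n$. The weights of $g_0$, its norm, and the directions of the vectors
$P_ig_0$ define a diffeomorphism
\begin{equation}\label{eq:product}
 \Omega\cong X\times\mathcal M,
\end{equation}
where $\mathcal M$, a product of a half-line and spheres, has dimension $n-d$.
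Dense or residual subsets of $X$ therefore correspond to dense or residual
sets of initial points.

Let $\vol$ be Lebesgue measure on $X$ in the coordinates
$(\log(w_a/w_i))_{i\ne a}$. It does not depend on $a$, because the changes of
coordinates are linear with determinant $\pm1$.

\begin{lemma}[{Inverse branches; Gu~\cite[Lemma~5.1]{gu}}]\label{lem:branches}
For $z\in X$, the function
\[
 F_z(\mu)=\sum_iz_i(\lambda_i-\mu)^{-K}
\]
has exactly one zero in each interval $(\lambda_j,\lambda_{j+1})$,
$1\le j\le d$, and no other real zero. The preimages of $z$ under $T$ are
$S_1z,\dots,S_dz$, where $(S_jz)_i$ is proportional to
$z_i(\lambda_i-\mu)^{-2m}$ and $\mu=\mu(S_jz)$ is the $j$th zero. Each
$S_j:X\to X$ is a diffeomorphism onto its image, with absolute Jacobian $1/K$
with respect to $\vol$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:branches}]
Weights proportional to $z_i(\lambda_i-\mu)^{-2m}$ have mean $\mu$ precisely
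when $F_z(\mu)=0$. On each of the $d$ intervals, $F_z$ increases from $-\infty$
to $+\infty$ with positive derivative. Outside $[\lambda_1,\lambda_q]$ its
terms have one sign. In the variables $\log w_i$, taken modulo a common
constant, the derivative of $T$ is induced by $I+uv^\trans$ with
$u_i=2m/(\mu-\lambda_i)$ and $v_i=w_i(\lambda_i-\mu)$. This matrix fixes
$(1,\dots,1)^\trans$ and has determinant $1+v^\trans u=-K$.
\end{proof}

The next lemma transfers the argument of~\cite{yy} to CSD.

\begin{lemma}[Worst root factor]\label{lem:upper}
Every CSD orbit has root factor at most $\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
For $w\in\Delta'$, let $a<b$ be the extreme indices of its support, and put
$\psi(w)=(\lambda_b\log w_a+\lambda_a\log w_b)/(2\lambda_a+2\lambda_b)$.
Concavity of the logarithm gives
\begin{equation}\label{eq:coboundary}
 \varphi+\psi\circ T-\psi
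 =m\,\frac{\lambda_b\log(1-\lambda_a/\mu)+\lambda_a\log(\lambda_b/\mu-1)}
 {\lambda_a+\lambda_b}
 \le m\log\frac{\lambda_b-\lambda_a}{\lambda_b+\lambda_a}\le m\log\rho .
\end{equation}
Suppose that some orbit has root factor greater than $\rho$. By upper
semicontinuity, a weak limit $\nu$ of the empirical measures of its weights
$T^\ell w$ satisfies $\int\varphi\,d\nu>m\log\rho$. Hence $\varphi$ is
$\nu$-integrable and $\nu(\Delta')=1$. Since $T$ is continuous on $\Delta'$,
the measure $\nu$ is invariant. By~\eqref{eq:coboundary}, the $\ell$th Birkhoff
average of $\varphi$ is at most $m\log\rho+(\psi-\psi\circ T^\ell)/\ell$. The
last term tends to zero in $\nu$-measure by invariance. Birkhoff's ergodic
theorem now gives $\int\varphi\,d\nu\le m\log\rho$, a contradiction.
\end{proof}

\section{Dense and Generic Counterexamples}\label{sec:main}

\subsection{Periodic and Worst-Case Obstructions}

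\begin{theorem}[Counterexamples near every initial point]\label{thm:main}
Let $A\succ0$ have $q\ge3$ distinct eigenvalues, and let $2m>q$; in particular,
any $m\ge(n+1)/2$ is allowed.
\begin{enumerate}
\item[(i)] Every nonempty open subset of $\R^n$ contains an initial point whose
orbit has full support and satisfies
\[
 e_{k+p}=\sigma e_k\qquad(k\ge0)
\]
for some integer $p\ge1$ and some $\sigma\in(0,1)$.
\item[(ii)] Every nonempty open subset of $\R^n$ contains an initial point
whose orbit is nonterminating and satisfies
$\norm{e_{k+1}}/\norm{e_k}\to(\kappa-1)/(\kappa+1)$.
\item[(iii)] For a residual set of initial points, the orbit has full support,
its cycle-boundary weights are dense in $\Delta$, and
\[
 \limsup_{k\to\infty}\norm{e_k}^{1/k}=\frac{\kappa-1}{\kappa+1},
 \qquad \liminf_{k\to\infty}\norm{e_k}^{1/k}=0 .
\]
\end{enumerate}
In particular, the initial points from which CSD converges $R$-superlinearly
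form a meagre set.
\end{theorem}

The theorem rests on the following proposition, which is proved in
Sections~\ref{sec:margin} and~\ref{sec:cover}.

\begin{proposition}[Covering property]\label{prop:cover}
For every compact $Q\subset X$ and every nonempty open $U\subset X$, there is
a composition $S=S_{j_1}\cdots S_{j_r}$, $r\ge1$, with $S(Q)\subset U$.
\end{proposition}

We also need interior weights that are attracted to the extreme zigzag
$w_*=(\frac12,0,\dots,0,\frac12)$.

\begin{lemma}[Orbits approaching the zigzag]\label{lem:zigzag}
There is $\varepsilon_0>0$ such that any positive values of the ratios
$w_i/w_1$, $1<i<q$, with sum at most $\varepsilon_0$ are attained by some
$w\in X$ with $|\log(w_1/w_q)|\le1$ and $T^\ell w\to w_*$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:zigzag}]
On the invariant set $\{w_1w_q>0\}$ put $s=\log(w_1/w_q)$ and
$\varepsilon=\sum_{1<i<q}w_i/w_1$. Near $w_*$ we have
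\[
 \mu-\lambda_1=(\lambda_q-\lambda_1)w_q(1+O(\varepsilon)),\qquad
 \lambda_q-\mu=(\lambda_q-\lambda_1)w_1(1+O(\varepsilon)).
\]
At $w_*$ we also have $|\lambda_i-\mu|<\mu-\lambda_1$ for $1<i<q$. Hence, in a
neighborhood of $w_*$ and for some $\vartheta<1$,
\begin{equation}\label{eq:saddle}
 |s(Tw)+Ks(w)|\le C\varepsilon(w),\qquad
 \varepsilon(Tw)\le\vartheta\,\varepsilon(w).
\end{equation}
Choose a box $Z=\{|s|\le s_0,\ \varepsilon\le\varepsilon_0\}$ in this
neighborhood, with $s_0\le1$ and $C\varepsilon_0<(K-1)s_0$.
By~\eqref{eq:saddle}, any path in $Z$ joining the faces $s=\pm s_0$ has a
subpath whose image under $T$ is again such a path. Start with the path on
which the prescribed ratios are fixed and $s$ varies. Nested compact parameter
intervals yield a point whose orbit stays in $Z$. Along this orbit
$\varepsilon\to0$, and~\eqref{eq:saddle} gives $K\limsup|s|\le\limsup|s|$.
Thus $s\to0$.
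\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:product}, it suffices to find dense or residual sets of initial
weights in $X$.

(i) Let $Q$ be any closed ball in $X$ and $U$ its interior. The map $S$ of
Proposition~\ref{prop:cover} sends $Q$ into itself, so it has a fixed point $w$
by Brouwer's theorem. Then $T^rw=w$, and all iterates of $w$ lie in $X$. None
of their means is an eigenvalue, so the CSD orbit has full support. Its
stepsizes have period $mr$. Any $mr$ consecutive updates therefore multiply the
$i$th spectral component by a fixed number $\sigma_i\ne0$. Because the weights
return, all $\sigma_i^2$ have the same value $\sigma$. This proves the identity
with $p=2mr$, and $\sigma<1$ by Lemma~\ref{lem:upper}.

(ii) Apply Proposition~\ref{prop:cover} with $Q$ a single point from
Lemma~\ref{lem:zigzag}. It shows that the $w\in X$ with $T^\ell w\to w_*$ are
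dense. Along the corresponding orbits, the stepsizes tend to
$2/(\lambda_1+\lambda_q)$. The moduli of the two extreme update factors thus
tend to $\rho$. The other components are asymptotically negligible at cycle
boundaries, and hence within cycles, since their update factors are bounded.
The error ratio therefore tends to $\rho$.

(iii) Let $\varphi_\ell=\ell^{-1}\sum_{i<\ell}\varphi\circ T^i$, and let
$(V_j)_{j\ge1}$ be a base of nonempty open subsets of $X$. For each $j$,
consider the four open subsets of $X$ defined by
\[
 T^jw\in X,\qquad
 \sup_{\ell\ge j}\varphi_\ell(w)>m\log\rho-\frac1j,\qquad
 \inf_{\ell\ge j}\varphi_\ell(w)<-j,\qquad
 T^\ell w\in V_j\ \text{for some }\ell .
\]
The first two are dense by (i) and (ii). The third is dense because convergence
is superlinear almost everywhere, by~\cite[Theorem~2.1]{gu} or by
Lemma~\ref{lem:margin} below. The fourth is dense by
Proposition~\ref{prop:cover}. The intersection of all these sets is residual.
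By Lemma~\ref{lem:upper}, its points have all the stated properties.
\end{proof}

\subsection{Orbits with One Dominant Component}\label{sec:margin}

From now on, all time indices count cycles. For $w\in X$, define the
\emph{depths}
\[
 t_i(w)=\log\frac{\max_jw_j}{w_i}.
\]
The \emph{leader} of $w$ is the first index $a$ with $t_a(w)=0$, and the
\emph{margin} is $\delta(w)=\min_{i\ne a}t_i(w)$. We shall show that almost
every orbit has a large margin at \emph{every} sufficiently late cycle. Fast
decay of the gradient alone does not give this information.

We use the Hilbert distance
$h(w,z)=\max_i\log(w_i/z_i)-\min_i\log(w_i/z_i)$, for which each depth is
$1$-Lipschitz. Let $Mw$ be obtained by multiplying the leader's weight by
$e^{-2m\delta(w)}$ and normalizing. This is the simplified model of~\cite{df}.
Let $N_az$ be obtained by multiplying $z_a$ by $e^{(1+1/K)t_a(z)}$ and
normalizing, so that
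\begin{equation}\label{eq:N}
 t_a(N_az)=0,\qquad t_i(N_az)=t_i(z)+\frac{t_a(z)}K\quad(i\ne a).
\end{equation}
The map $N_a$ is $3$-Lipschitz for $h$, and $h(N_az,z)\le2t_a(z)$. If $w$ has
leader $a$, then $t_a(Mw)=K\delta(w)$ and $N_aMw=w$.

For $R\ge1$, call $w\in X$ \emph{$R$-regular} if
$|\mu(w)-\lambda_i|\ge e^{-\delta(w)-R}$ for all $i$. In that case $Tw\in X$.

\begin{lemma}[Comparison with the model]\label{lem:regular}
Let $R\ge1$ and $H\ge1$.
\begin{enumerate}
\item[(a)] If $w$ is $R$-regular, then $h(Tw,Mw)\le CR$.
\item[(b)] The points that have all depths at most $H$ and are not $R$-regular
form a set of volume at most $CH^de^{-R}$.
\item[(c)] If $z\in X$ has leader $b$, one can assign distinct indices
$i(w)\ne b$ to the $R$-regular preimages $w$ of $z$ so that
$h(w,N_{i(w)}z)\le CR$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Fix disjoint closed intervals $J_i$ of positive length centered at the
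eigenvalues. If $w$ has leader $a$, then
$|\mu(w)-\lambda_a|\le Ce^{-\delta(w)}$. In particular, $\mu(w)\in J_a$ once
$\delta(w)$ exceeds a constant.

(a) Regularity gives $\log|\mu-\lambda_a|=-\delta(w)+O(R)$. For $i\ne a$ we
have $\log|\mu-\lambda_i|=O(R)$: this is clear if $\mu\in J_a$, and otherwise
$\delta(w)\le C$ and regularity applies. The claim follows from the definitions
of $T$ and $M$.

(b) For bounded $R$ the estimate is trivial, so let $R$ be large. Write
$\mu-\lambda_i=s_+-s_-$, where
\[
 s_+=\sum_{j>i}w_j(\lambda_j-\lambda_i),\qquad
 s_-=\sum_{j<i}w_j(\lambda_i-\lambda_j).
\]
One of the two largest weights has an index other than $i$, so
$s_++s_-\ge ce^{-\delta(w)}$. Failure of regularity at $i$ therefore forces
$1<i<q$ and $|\log(s_+/s_-)|\le Ce^{-R}$. The measure $\vol$ is also Lebesgue
measure in the coordinates $u_j=\log(w_{j+1}/w_j)$, and here $|u_j|\le H$. If
only $u_i$ varies, then $\log(s_+/s_-)-u_i$ is constant. Fubini's theorem gives
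the bound.

(c) Let $w$ be a regular preimage of $z$ with leader $a$. By (a),
\begin{equation}\label{eq:near}
 h(w,N_az)\le CR,\qquad |t_a(z)-K\delta(w)|\le CR .
\end{equation}
Call an index $i$ \emph{deep} if $t_i(z)>C_1R$, where $C_1$ is a sufficiently
large constant. The index $b$ is not deep. For a deep index $a$, write
$F_z(\mu)=z_a(\lambda_a-\mu)^{-K}+G(\mu)$. Since $z_b\ge1/q$, we have
$c\le G'\le C$ on $J_a$.

First, a deep index $a$ leads at most one regular preimage. By~\eqref{eq:near},
any such preimage has margin at least $(C_1-C)/K$, so its mean lies in $J_a$.
By Lemma~\ref{lem:branches}, two of them would have means
$\lambda_a-\varepsilon_-$ and $\lambda_a+\varepsilon_+$ with
$\varepsilon_\pm>0$. Then
\[
 z_a(\varepsilon_-^{-K}+\varepsilon_+^{-K})
 =G(\lambda_a+\varepsilon_+)-G(\lambda_a-\varepsilon_-)
 \le C\varepsilon,\qquad \varepsilon=\max(\varepsilon_-,\varepsilon_+).
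\]
The preimage belonging to $\varepsilon$ would satisfy
$e^{\delta(w)}\le w_a/w_b\le Cz_a\varepsilon^{-2m}\le C$. This is impossible
for large $C_1$.

Second, for each deep index $a$, some zero of $F_z$ lies within
$Cz_a^{1/(2m)}\le Ce^{-C_1R/(2m)}$ of $\lambda_a$, and hence in $J_a$. Indeed,
if $G(\lambda_a)\ge0$, then
$F_z(\lambda_a+\varepsilon)\ge c\varepsilon-z_a\varepsilon^{-K}>0$ for
$\varepsilon=(2z_a/c)^{1/(2m)}$, while $F_z(\lambda_a+0)=-\infty$. The case
$G(\lambda_a)<0$ is symmetric. If the preimage belonging to this zero is
regular, its margin is at least $C_1R/(2m)-R-C$. For large $C_1$, its mean then
lies in the interval of its leader, so its leader is $a$.

Let $r$ be the number of deep indices. We have just found $r$ distinct
preimages, each of which is irregular or has a deep leader. Thus at most $d-r$
regular preimages have a leader that is not deep. Assign to these distinct
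indices among the $d-r$ non-deep indices other than $b$. By~\eqref{eq:near},
each such preimage is within $CR$ of $z$, and so is $N_iz$ for every non-deep
$i$. Assign to each remaining regular preimage its own leader, and
use~\eqref{eq:near} again.
\end{proof}

Call $w\in X$ \emph{escaping} if all its iterates lie in $X$ and
$\delta(T^kw)>k^2$ for all large $k$.

\begin{lemma}[Eventually large margins]\label{lem:margin}
For every compact $B\subset X$ there is a constant $C_B$ such that
\[
 \vol\{w\in B:\ T^kw\notin X\ \text{or}\ \delta(T^kw)\le k^2\}
 \le C_Bk^{2d}\theta^k\qquad(k\ge1).
\]
Consequently, almost every point of $X$ is escaping.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Fix $k$ and put $R=(d+1)k\log K$. In this proof, regular means $R$-regular.

Suppose that the first irregular iterate of $w\in B$ is $T^lw$, with $l<k$. The
map $M$ multiplies the largest depth by at most $K$. By
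Lemma~\ref{lem:regular}(a), all depths of $T^lw$ are therefore at most
$C_BkK^k$. Lemma~\ref{lem:branches} shows that taking a preimage under $T$
multiplies volume by $d/K<1$. By Lemma~\ref{lem:regular}(b), the total volume
of these $w$, over all $l<k$, is at most
\begin{equation}\label{eq:irregular}
 k\cdot C(C_BkK^k)^dK^{-(d+1)k}\le C_Bk^{2d}\theta^k ,
\end{equation}
after enlarging $C_B$.

To treat the other points, define the positive operator
\[
 (\mathcal Lf)(z)=\frac1K\sum_{w\text{ regular},\ Tw=z}f(w).
\]
By change of variables, the remaining volume to be estimated equals
\begin{equation}\label{eq:remaining}
 \int_{\{\delta\le k^2\}}\mathcal L^k\mathbf 1_B\,d\vol .
\end{equation}
For $\xi\in(0,\infty)^d$, put $|\xi|=\sum_j\xi_j$ and
\[
 f_\xi(w)=\xi_1\cdots\xi_d\sum_\tau e^{-\xi^\trans\tau},
\]
where $\tau$ runs through the $d!$ arrangements, counted with multiplicity, of
the depths of the indices other than the leader. The depths listed in
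increasing order are $1$-Lipschitz for $h$, so
\begin{equation}\label{eq:flip}
 f_\xi(w)\le e^{|\xi|h(w,w')}f_\xi(w').
\end{equation}
On each of the $q$ regions with a fixed leader, $f_\xi$ is a sum of $d!$
products of exponential probability densities in the depths. Hence
\begin{equation}\label{eq:small}
 \int_{\{\delta\le r\}}f_\xi\,d\vol=q\,d!\,(1-e^{-|\xi|r})\le C|\xi|r .
\end{equation}

Let $\xi^{(j)}$ be $\xi$ with its $j$th entry replaced by $|\xi|/K$. Let $z$
have leader $b$, and let $\tau$ be an arrangement for $z$ in which the index
$a$ occupies position $j$. By~\eqref{eq:N}, we obtain an arrangement for $N_az$
by dividing $\tau_j$ by $K$ and adding $\tau_j/K$ to the other entries. This
changes $\xi^\trans\tau$ into $(\xi^{(j)})^\trans\tau$. Summing over
arrangements and over $a$ gives
\[
 \frac1K\sum_{a\ne b}f_\xi(N_az)=\sum_{j=1}^d\frac{\xi_j}{|\xi|}f_{\xi^{(j)}}(z).
\]
Lemma~\ref{lem:regular}(c) and~\eqref{eq:flip} now yield
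\begin{equation}\label{eq:transfer}
 \mathcal Lf_\xi\le e^{CR|\xi|}\sum_{j=1}^d\frac{\xi_j}{|\xi|}f_{\xi^{(j)}} .
\end{equation}

Consider the Markov chain $\xi(l)$ that starts at $\xi(0)=k^{-2}(1,\dots,1)$
and moves from $\xi$ to $\xi^{(j)}$ with probability $\xi_j/|\xi|$. Since
$d<K$, its largest entry never increases, so $|\xi(l)|\le dk^{-2}$. The product
of $k$ exponential factors from~\eqref{eq:transfer} is therefore at most
$e^{CRd/k}$, a constant independent of $k$. Since
$\mathbf 1_B\le C_Bk^{2d}f_{\xi(0)}$, we obtain
\[
 \mathcal L^k\mathbf 1_B\le C_Bk^{2d}\,\mathbb E f_{\xi(k)} .
\]
By the Cauchy--Schwarz inequality,
\[
 \sum_j\frac{\xi_j}{|\xi|}\,|\xi^{(j)}|
 =|\xi|-\frac{\sum_j\xi_j^2}{|\xi|}+\frac{|\xi|}K\le\theta|\xi| .
\]
Thus $\mathbb E|\xi(k)|\le dk^{-2}\theta^k$. By~\eqref{eq:small}, the
integral~\eqref{eq:remaining} is at most $C_Bk^{2d}\theta^k$. Together
with~\eqref{eq:irregular}, this proves the estimate. The last assertion follows
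from the Borel--Cantelli lemma, since an orbit that leaves $X$ never returns.
\end{proof}

\subsection{The Covering Property}\label{sec:cover}

Let $O_a$ be the set of points with leader $a$ and positive margin. We identify
it with $(0,\infty)^d$ through the depth vector $(t_i)_{i\ne a}$. Scalar
multiples, componentwise inequalities, and the $\ell^1$ norm $|\cdot|$ of
points of $O_a$ refer to this vector. We give $O_a$ Thompson's metric
\[
 D(z,z')=\max_{i\ne a}\Bigl|\log\frac{t_i(z)}{t_i(z')}\Bigr| .
\]
For $a\ne b$, formula~\eqref{eq:N} shows that $N_a:O_b\to O_a$ is linear. Its
column with index $a$ has all entries equal to $1/K$, and its column with index
$i\ne a,b$ is the $i$th unit vector. As the entries are nonnegative, $N_a$
preserves order and does not increase $D$.

\begin{lemma}[Inverse branches at large margins]\label{lem:linear}
There are constants $r_0,C_0>0$ with the following property. For each $b$, the
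$d$ inverse branches can be labeled $S_{ab}$, $a\ne b$, so that for all
$z,z'\in O_b$ with margins at least $r\ge r_0$, we have $S_{ab}z\in O_a$ and
\begin{align}
 D(S_{ab}z,N_az)&\le C_0/r,\label{eq:approx}\\
 D(S_{ab}z,S_{ab}z')&\le(1+C_0/r)\,D(z,z').\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Put $S_{ab}=S_a$ if $a<b$ and $S_{ab}=S_{a-1}$ if $a>b$. The mean of $S_{ab}z$
has the form $\mu=\lambda_a+\omega\varepsilon$, where $\varepsilon>0$ and
$\omega=\operatorname{sign}(b-a)$. Write $t_i=t_i(z)$, $u_a=e^{-t_a/K}$, and
$u_i=e^{-t_i}$ for $i\ne a,b$. The equation $F_z(\mu)=0$ becomes
\[
 \varepsilon=u_a\Phi(\varepsilon,u)^{-1/K},\qquad
 \Phi=\omega\Bigl((\lambda_b-\mu)^{-K}
 +\sum_{i\ne a,b}u_i(\lambda_i-\mu)^{-K}\Bigr).
\]
Here $\Phi$ is smooth near the origin and $\Phi(0,0)>0$. The implicit function
theorem provides a smooth solution $\varepsilon(u)$ near $u=0$, with
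$\varepsilon(0)=0$. It is positive when $u_a>0$, and by uniqueness in
Lemma~\ref{lem:branches} it is the required zero. For $w=S_{ab}z$ and $i\ne a$
we get
\[
 t_i':=\log\frac{w_a}{w_i}=t_i+\frac{t_a}K+E_i(u),\qquad
 E_i=\frac{2m}K\log\Phi+2m\log|\lambda_i-\mu| .
\]
Each $E_i$ is smooth near $u=0$, and the products $t_ju_j$ are bounded. Hence
$|E_i|\le C$ and $\sum_j|t_j\,\partial E_i/\partial t_j|\le C$. For large $r_0$
this gives $w\in O_a$, the estimate~\eqref{eq:approx}, and
\[
 \sum_{j\ne b}\Bigl|\frac{\partial\log t_i'}{\partial\log t_j}\Bigr|
 \le\frac{t_i+t_a/K+C}{t_i+t_a/K-C}\le1+\frac{C_0}r .
\]
In the coordinates $\log t_j$, the set $\{\delta\ge r\}\cap O_b$ is convex and
$D$ is the maximum-norm distance. This proves~\eqref{eq:lip}.
\end{proof}

The next lemma is where a third eigenvalue is essential.

\begin{lemma}[Sending a compact set along a ray]\label{lem:ray}
There is $v\in O_q$ such that, for every compact $Q\subset X$, the set
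$S_dS_1^{\lfloor r\rfloor}(Q)$ lies in $O_q$ for large $r$, and
\[
 \sup_{z\in Q}D\bigl(S_dS_1^{\lfloor r\rfloor}z,\ rv\bigr)\to0
 \qquad(r\to\infty).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ray}]
For $z\in X$, put $s=\log(z_1/z_2)$, $\varepsilon=\sum_{i\ge3}z_i/z_2$, and
$\mu=\mu(S_1z)\in(\lambda_1,\lambda_2)$. The equation $F_z(\mu)=0$ gives
\[
 K\log\frac{\mu-\lambda_1}{\lambda_2-\mu}=s-\beta
 \quad\text{with}\quad 0\le\beta\le\varepsilon .
\]
The formula for $S_1$ then gives
\[
 s(S_1z)=-\frac sK+\Bigl(1+\frac1K\Bigr)\beta,\qquad
 \varepsilon(S_1z)\le
 \Bigl(\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}\Bigr)^{2m}\varepsilon .
\]
Under iteration of $S_1$, therefore, $\varepsilon\to0$, $s\to0$, and
$\mu\to\bar\mu=(\lambda_1+\lambda_2)/2$. All three converge geometrically,
uniformly on $Q$. Multiplying the successive factors
$((\lambda_2-\mu)/(\lambda_i-\mu))^{2m}$, we find that $\zeta=S_1^jz$ has
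weights
\[
 \zeta_i\asymp e^{-j\gamma_i},\qquad
 \gamma_i=2m\log\frac{|\lambda_i-\bar\mu|}{\lambda_2-\bar\mu} .
\]
Here $\asymp$ denotes equality up to factors bounded above and below, uniformly
for $z\in Q$ and large $j$. We have $\gamma_1=\gamma_2=0$ and $\gamma_i>0$ for
$i\ge3$.

The mean $\mu$ of $w=S_d\zeta$ satisfies
$\zeta_q(\lambda_q-\mu)^{-K}=\sum_{i<q}\zeta_i(\mu-\lambda_i)^{-K}$. The right
side is bounded away from zero and $\zeta_q\to0$, so $\mu\to\lambda_q$. The
right side is then also bounded above, and $\lambda_q-\mu\asymp\zeta_q^{1/K}$.
It follows that $w_q/w_i\asymp\zeta_q^{-1/K}/\zeta_i$ for $i<q$. Thus
$t_i(w)=jv_i+O(1)$ uniformly on $Q$, where $v_i=\gamma_i+\gamma_q/K>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
By Lemma~\ref{lem:margin}, $U$ contains an escaping point $y^0$. Write
$y^k=T^ky^0$, and let $a_k$ and $\delta_k$ be its leader and margin. Let
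$\Sigma_k$ be the inverse branch with $\Sigma_ky^{k+1}=y^k$. We shall pull the
sets of Lemma~\ref{lem:ray} back along this orbit.

\emph{Step 1: balls of a fixed radius return to $U$.}
Choose $k_0$ so that $\delta_k\ge3r_0$ for $k\ge k_0$ and
$\prod_{k>k_0}(1+3C_0/\delta_k)\le2$. For $k\ge k_0$, Lemma~\ref{lem:linear}
shows that $a_k\ne a_{k+1}$ and $\Sigma_k=S_{a_ka_{k+1}}$. Let $B_k(\eta)$ be
the closed $D$-ball of radius $\eta$ about $y^k$ in $O_{a_k}$. By continuity,
there is $\eta\in(0,\frac12)$ with
$\Sigma_0\cdots\Sigma_{k_0-1}B_{k_0}(2\eta)\subset U$. Points of $B_k(1)$ have
margin at least $\delta_k/3$. We may therefore apply~\eqref{eq:lip} repeatedly
to a ball of radius $\eta$, and the radius never exceeds $2\eta$. Hence
\begin{equation}\label{eq:balls}
 \Sigma_0\cdots\Sigma_{l-1}B_l(\eta)\subset U\qquad(l\ge k_0).
\end{equation}

\emph{Step 2: every index is the leader infinitely often.}
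For $k\ge k_0$ and $i\ne a_k$, formulas~\eqref{eq:N} and~\eqref{eq:approx} give
$t_i(y^{k+1})\le e^{C_0/\delta_{k+1}}t_i(y^k)$. If $i$ were the leader only
finitely often, $t_i(y^k)$ would remain bounded. This contradicts
$t_i(y^k)\ge\delta_k\to\infty$.

\emph{Step 3: the linear pullbacks collapse to a ray.}
For $k\ge l\ge k_0$, let
\[
 L_{l,k}=N_{a_l}\cdots N_{a_{k-1}}:O_{a_k}\to O_{a_l},\qquad L_{l,l}=I .
\]
Fix $l$. The columns of $L_{l,k}$ are indexed by $i\ne a_k$. To pass to
$L_{l,k+1}$, one deletes the column with index $a_{k+1}$ and inserts, with
index $a_k$, the sum of all $d$ old columns divided by $K$. The other columns
are unchanged. Because $d<K$, the $\ell^1$ norm of the new column lies between
$1/K$ and $1$ times the largest old column norm. By induction,
\begin{equation}\label{eq:columns}
 \text{any two column norms of $L_{l,k}$ have ratio at most $K$.}
\end{equation}

Let $\Gamma_k$ be the convex hull of the columns of $L_{l,k}$, each normalized
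to have $\ell^1$ norm one. By~\eqref{eq:columns}, each new normalized column is
a convex combination of the old ones, with all coefficients at least
$\chi=1/(dK)$. In particular, $\Gamma_{k+1}\subset\Gamma_k$. By Step~2, there
is a first time $k'>k$ by which all columns present at time $k$ have been
deleted. Let $u$ be the last of these to be deleted, normalized. Every column
present at time $k'$ was formed from a sum that included this column. Hence
$\Gamma_{k'}\subset\chi u+(1-\chi)\Gamma_k$. Repeating this argument shows that
\begin{equation}\label{eq:collapse}
 \operatorname{diam}\Gamma_k\to0\qquad(k\to\infty).
\end{equation}

\emph{Step 4: matching the scale.}
Let $v$ be as in Lemma~\ref{lem:ray}, and put $c_0=\min_iv_i/(3K|v|)<1$. Fix
$l\ge k_0$ so large that
\begin{equation}\label{eq:tail}
 c_0\delta_j\ge r_0\quad(j>l),\qquad
 \sum_{j>l}\frac{C_0}{c_0\delta_j}\le\frac\eta4 .
\end{equation}
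The maps $N_a$ do not increase $D$, so~\eqref{eq:approx} and~\eqref{eq:tail}
give
\begin{equation}\label{eq:shadow}
 D(L_{j,k}y^k,y^j)\le\eta/4\qquad(l\le j\le k).
\end{equation}
By Step~2, we can let $k\to\infty$ through times with $a_k=q$. Define $r=r(k)$
by $|L_{l,k}(rv)|=|L_{l,k}y^k|$, and put $u^j=L_{j,k}(rv)$ for $l\le j\le k$.
By~\eqref{eq:columns}, $r|v|\ge|y^k|/K$. Thus $r\to\infty$ and $rv\ge3c_0y^k$.
Order preservation and~\eqref{eq:shadow} give $u^j\ge3c_0e^{-\eta/4}y^j$.
Consequently,
\begin{equation}\label{eq:safe}
 D(z,u^j)\le\eta/2\quad\Longrightarrow\quad\delta(z)\ge c_0\delta_j .
\end{equation}
The vectors $u^l$ and $L_{l,k}y^k$ have equal norms, and their normalizations
lie in $\Gamma_k$. The second vector stays in the compact subset $B_l(\eta/4)$
of the open orthant. By~\eqref{eq:collapse}, $D(u^l,L_{l,k}y^k)\to0$. Using
also~\eqref{eq:shadow} and Lemma~\ref{lem:ray}, we can fix $k$ so that
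\[
 D(u^l,y^l)\le\frac\eta2,\qquad
 \sup_{z\in Q}D\bigl(S_dS_1^{\lfloor r\rfloor}z,u^k\bigr)\le\frac\eta4 .
\]

For $z\in Q$, put $z^k=S_dS_1^{\lfloor r\rfloor}z$ and $z^j=\Sigma_jz^{j+1}$
for $j<k$. We claim that
\[
 D(z^j,u^j)\le\frac\eta4+\sum_{i=j+1}^k\frac{C_0}{c_0\delta_i}\le\frac\eta2
 \qquad(l\le j\le k).
\]
This holds for $j=k$. If it holds for $j+1$, then~\eqref{eq:safe} permits the
use of~\eqref{eq:approx} at $z^{j+1}$, and
\[
 D(z^j,u^j)\le D(\Sigma_jz^{j+1},N_{a_j}z^{j+1})+D(z^{j+1},u^{j+1})
 \le\frac{C_0}{c_0\delta_{j+1}}+D(z^{j+1},u^{j+1}).
\]
The claim follows by descending induction. Hence $z^l\in B_l(\eta)$.
By~\eqref{eq:balls}, the composition
$S=\Sigma_0\cdots\Sigma_{k-1}S_dS_1^{\lfloor r\rfloor}$ maps $Q$ into $U$.
\end{proof}

\subsection{The Dimension of the Exceptional Set}

\begin{theorem}[Hausdorff dimension]\label{thm:dimension}
Let $3\le q<2m$, and let $\mathcal E\subset\R^n$ be the set of initial points
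from which CSD does not converge $R$-superlinearly. For every nonempty open
$V\subset\R^n$,
\[
 n-1\le\dim_H(\mathcal E\cap V)
 \le n-\frac{\log(1/\theta)}{\log((2m+1)/\theta)}<n,
 \qquad \theta=1-\frac1{q-1}+\frac1{2m-1}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
In Lemma~\ref{lem:zigzag}, let the $q-2$ ratios range over a small closed cube
of positive values. The resulting points lie in a compact subset of $X$. They
project smoothly onto the cube, so they form a set of dimension at least
$q-2=d-1$. Proposition~\ref{prop:cover} places a diffeomorphic copy of this
set, still attracted to $w_*$, in any nonempty open subset of $X$. The lower
bound follows from~\eqref{eq:product}.

For the upper bound we use a case of Wongkew's theorem~\cite{wongkew}. If a
nonzero real polynomial on $\R^d$ has degree at most $N$ and
$0<\varepsilon\le1/N$, then the points of a fixed cube within distance
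$\varepsilon$ of its zero set have measure $O(N\varepsilon)$. The constant
depends only on $d$ and the cube.

Let $B\subset X$ be a closed cube in the affine coordinates $w_1,\dots,w_d$,
and put
\[
 Y_k=\Bigl\{w\in B:\ \sum_i(T^kw)_i^2\le1-\frac1k\Bigr\}.
\]
If $w\in B$ lies in only finitely many $Y_k$, its iterates approach the set of
vertices and convergence is superlinear. Fix $\theta_1\in(\theta,1)$. On $X$ we
have $1-\sum_iw_i^2\le2de^{-\delta(w)}$, and on $B$ the measure $\vol$ is
comparable to affine Lebesgue measure. By Lemma~\ref{lem:margin}, $Y_k$
therefore has measure $O(\theta_1^k)$.

In homogeneous coordinates, $T$ is given by the polynomials
$w_i\bigl(\sum_j(\lambda_i-\lambda_j)w_j\bigr)^{2m}$ of degree $2m+1$. Thus
$Y_k$ is defined in $B$ by one polynomial inequality of degree at most
$2(2m+1)^k$. For large $k$ the polynomial is nonzero, because $Y_k\ne B$.
Divide $B$ into equal cubes with side
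$\varepsilon_k\asymp(\theta_1/(2m+1))^k$. A cube that meets $Y_k$ either lies
in $Y_k$ or meets the zero set of the polynomial. Both kinds have total measure
$O(\theta_1^k)$, so $O(\theta_1^k\varepsilon_k^{-d})$ cubes cover $Y_k$.

The series $\sum_k\theta_1^k\varepsilon_k^{s-d}$ converges whenever
\[
 s>d-\frac{\log(1/\theta_1)}{\log((2m+1)/\theta_1)} .
\]
Every such $s$ therefore bounds the dimension of the set of points lying in
infinitely many $Y_k$. Let $\theta_1\downarrow\theta$, cover $X$ by countably
many cubes, and apply~\eqref{eq:product}. This gives the bound on
$\mathcal E\cap\Omega$. The complement of $\Omega$ has dimension at most $n-1$,
which is below the asserted bound.
\end{proof}

\begin{remark}[The three-dimensional threshold]
Take $A=\operatorname{diag}(1,2,3)$ and $m=2$, as in~\cite{lw}. The periodic
orbit found there belongs to a family of full-support periodic orbits with
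dense initial points. Its root factor is $1/\sqrt7$, whereas a residual set of
initial points has the larger root factor $1/2$. Here $\theta=5/6$, so the
exceptional set has dimension between $2$ and $2.9$ in every ball.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For $3\le q<2m$, measure and category give opposite descriptions of CSD. Almost
every orbit converges superlinearly, while a Baire-generic orbit has the worst
root factor of ordinary steepest descent. No open set of initial points can
therefore carry a guarantee of superlinear convergence, or of any root factor
below $(\kappa-1)/(\kappa+1)$. This remains true if one considers only orbits
of full support.

These statements concern infinite trajectories in exact arithmetic. The slow
phases may begin after any practical tolerance has been reached, and our
periodic orbits, unlike those of~\cite{lw}, are not given in closed form. We
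have not determined the exact dimension of the exceptional set, and our
argument does not cover the range $2m\le q$.

\end{document}
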